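# Online Placement of Multi-Component Applications with Unknown Lifetimes

Claude

*Autonomous unpublished manuscript*

**Abstract.** An edge or cloud system must place an application's communicating components without knowing how long the application will stay. We study the problem of minimizing the maximum node and link load in this setting, without migration. The network is undirected, load is demand divided by capacity, and the number of resource types is constant. Related machines alone admit a constant competitive ratio, and splittable routing alone admits a logarithmic one. We show that the joint problem, on $N$-node networks with polynomially bounded capacities and splittable traffic, has competitive ratio $N^{\Theta(1/\log^*N)}$. The lower bound is unconditional and holds for randomized algorithms, even for linear applications on a line of identical servers. The upper bound is deterministic and allows arbitrary application and physical graphs. It takes polynomial time when application sizes and bandwidth ratios are polynomially bounded. If traffic must follow single paths, the ratio on general networks rises to $N^{\Theta(1)}$.

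## I. Introduction

Many services consist of several components that exchange data. Some components are tied to a user or a database, while the others may run at an edge site or in a core cloud. Choosing their locations amounts to mapping an application graph onto a physical graph, and the choice loads both servers and links.

Wang, Zafer, and Leung [1] gave online algorithms for cycle-free (order-preserving) placement of trees onto trees. Their competitive ratio is $O(\log N)$ for linear applications, and poly-logarithmic when there are boundedly many levels of unplaced junction nodes. They asked how tight such ratios are, and suggested extensions to non-tree graphs and to applications that leave.

We consider arbitrary graphs and applications that leave without notice. Costs are proportional to demand and inversely proportional to capacity, which [1] identifies as the usual case in practice. For this problem we determine the competitive ratio up to a constant factor in the exponent.

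### A. Motivating Example

Suppose one edge site has a few servers with a fast interconnect, and another has many servers with a slow one. A short pipeline that passes raw video between its stages suits only the first site. A long pipeline that passes small feature vectors suits only the second. The core cloud can run either.

Thus capacities alone can restrict an application to certain sites. Such restrictions are costly when lifetimes are unknown. A burst of requests must overflow into the core, and the few that stay for a long time are likely to remain there. The damage depends on how many mutually incompatible kinds of site a network can contain.

### B. Related Work

For permanent requests, the exponential potential of Aspnes et al. [2] gives ratio $O(\log N)$, provided that each step can be optimized. Bansal et al. [3] studied graph-structured workloads with announced lifetimes. They turn an approximation algorithm for one workload into an online algorithm, losing a factor logarithmic in $N$ and in the ratio of the longest to the shortest lifetime.

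With unknown lifetimes, related machines admit ratio 20 [4]. Splittable routing in undirected graphs admits ratio $O(\log N)$ through oblivious routing [5], [6]. Polynomial lower bounds are known when jobs carry lists of allowed machines [7], [8] or unrelated costs [9]. Our model has neither feature. Rerouting restores a logarithmic ratio for virtual circuits [10], but we do not allow it.

For the joint problem with proportional costs and polynomially bounded capacities, we know of no earlier sub-polynomial upper bound, and of no lower bound that excludes a poly-logarithmic ratio.

### C. Our Approach

Both of our bounds count kinds of subnetwork. Each additional scale of link capacities can exponentiate the number of mutually incompatible kinds. Hence $O(\log^*N)$ scales give enough kinds for a lower bound. Conversely, rounding a network to a small constant times $\log^*N$ scales leaves a highly symmetric tree. On that tree, an application can choose its shape without seeing the current loads, and then be spread greedily over interchangeable subtrees. Pinned components break the symmetry, and we handle them with minimum cuts.

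Several ingredients are borrowed. Heavy edges that cannot cross thin links appear in the NP-hardness proofs of [11]. Encoding very many objects by nested sets is familiar from logic [12]. Our final adversary is a variant of those in [7], [8]. The algorithm uses list scheduling [13], uncrossing of cuts as in min-max partitioning [14], doubling [2], and the expander hierarchy [15].

### D. Main Results

Let positive capacities lie in $[1,W]$, and let $\log^*N$ be the number of times $\log_2$ must be applied to bring $N$ to at most 1. In the model of Section II we prove the following.

1. With splittable traffic, the best deterministic and randomized competitive ratios are both
$$\min\{N,\,(NW)^{1/\log^*N}\}^{\Theta(1)}.$$
This is $N^{\Theta(1/\log^*N)}$ whenever $W\le N^{O(1)}$, including unit capacities.
2. The ratio $(NW)^{O(1/\log^*N)}$ is achievable in polynomial time if each application's size, and the ratio between its edge demands, are at most $(NW)^{O(1)}$.
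3. On a physical tree of height $h$ with $T$ nodes up to symmetry, the ratio $(hT)^{O(h)}$ is achievable, with no restriction on running time. For constant $T$ this is a constant, whatever the number of servers.
4. If each application edge must use a single path, the ratio is $\Omega(N^{1/10})$ already on graphs of treewidth two with $W=N$.

Section II defines the problem. Section III develops the basic assignment unit, and Section IV proves the main bounds. Section V discusses the assumptions, and Section VI concludes.

## II. Problem Formulation

### A. Definitions

**Physical Graph:** The network is a connected, simple, undirected graph $\mathcal Y=(\mathcal N,\mathcal L)$ with $N$ nodes, known in advance. Each link has a capacity in $[1,W]$. Each node has a capacity in $\{0\}\cup[1,W]$ for each of $K$ resource types, where $K$ is a constant. A node with no capacity is a router. An *element* is a link or a pair consisting of a node and a resource type.

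**Application Graph:** An application is an undirected graph $(\mathcal V,\mathcal E)$. Each node has $K$ nonnegative demands, and each edge has a positive bandwidth demand. Any node may be *pinned* to a specified physical node. We assume that applications are connected, since connected components can be treated separately.

Let $b(S,S')$ be the total weight of the edges between disjoint sets $S$ and $S'$, and let $\delta(S)=b(S,\mathcal V\setminus S)$. We use the standard inequalities
$$\delta(S\cap S')+\delta(S\cup S')\le\delta(S)+\delta(S'),\tag{1}$$
$$\delta(S\setminus S')+\delta(S'\setminus S)\le\delta(S)+\delta(S'),\tag{2}$$
$$\delta(S\triangle S')\le\delta(S)+\delta(S').\tag{3}$$

**Mapping:** A placement consists of a map $\pi:\mathcal V\to\mathcal N$ that respects the pins and, for each edge $uv$, a flow carrying its demand between $\pi(u)$ and $\pi(v)$. Several application nodes may share a physical node. On a physical tree, each flow is a single path determined by $\pi$.

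**Loads:** The load of an element is the demand placed on it divided by its capacity, with $0/0=0$. We assume that each application has a placement of finite load.

### B. Objective Function

Applications arrive and leave over time. Each is placed on arrival and keeps that placement until it leaves. The cost of an algorithm is the largest load on any element at any time.

Let $J^*$ be the maximum, over time, of the smallest possible maximum load for the applications then active. An algorithm is $\rho$-competitive if its expected cost is at most $\rho J^*$ on every fixed sequence. This benchmark may migrate applications. The offline solutions in our lower bounds never migrate, so all results also hold for the non-migrating benchmark.

*Remark:* Suppose each application is placed to minimize the sum of its own loads over all elements. The sum of all loads is then at most $(KN+|\mathcal L|)J^*$. Thus the ratio $O(N^2)$ is always achievable, also with single paths.

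## III. Basic Assignment Unit: Single Fragment Placement

Here and in Section IV-B, $\mathcal Y$ is a rooted tree with at least two nodes and height at most $h$. Link capacities are arbitrary positive numbers, and node capacities lie in $[0,\infty]$. We write $\mathcal Y_x$ for the subtree rooted at $x$. The *uplink* of $x$ joins it to its parent and has capacity $c_x$.

### A. Sub-Problem Formulation

An *automorphism* of $\mathcal Y$ preserves the root, adjacency, and all capacities. Let $T$ be the number of orbits of nodes. For a node $p$, a *$p$-orbit* is an orbit under the automorphisms that fix $p$.

Suppose two nodes lie in the same orbit and have the same lowest common ancestor with $p$. They can be matched by an automorphism that moves only the branches of that ancestor containing them, so they lie in the same $p$-orbit. The number of $p$-orbits of elements is therefore at most
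$$D=(K+1)(h+1)T.$$
Define the *size at $p$* of a load vector $\ell$ by
$$\|\ell\|_p=\sum_{p\text{-orbits }O}\frac1{|O|}\sum_{r\in O}\ell_r\ \le\ D\|\ell\|_\infty.\tag{4}$$
Size is linear and monotone. The uplink of $p$ is a $p$-orbit by itself, so its load is at most $\|\ell\|_p$.

A *fragment* $(F,p)$ is a set $F$ of unpinned nodes of one application, together with a physical node $p$ called its *anchor*. A mapping $\sigma:F\to\mathcal N$ has a load vector $\ell^\sigma$, computed as if all other nodes of the application were at $p$ with no node demand. Thus a link carries $\delta(Z)$, where $Z\subseteq F$ is the set of nodes whose images it separates from $p$. The function $\delta$ always refers to the whole application.

Given $\Lambda>0$, the sub-problem is
$$\tau=\min\{\|\ell^\sigma\|_p:\ \|\ell^\sigma\|_\infty\le\Lambda\}.\tag{5}$$

### B. Decomposing the Size

View the tree as hanging from $p$. The *outer neighbors* of $x$ are its neighbors farther from $p$. The *entry link* of $x\ne p$ is its link toward $p$. For an outer neighbor $y$ of $x$, let $\mu_y$ count the outer neighbors of $x$ in the $p$-orbit of $y$.

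A *plan* for $(F,p)$ is a rooted tree of *blocks*. Each block is a subset of $F$ labeled by a physical node. The root block is $F$, labeled $p$. The children of a block labeled $x$ are disjoint nonempty subsets of it, labeled by outer neighbors of $x$. Labels may repeat.

A block $Z$ labeled $x$ has *local loads*. These come from placing on $x$ the nodes of $Z$ that lie in no child block and, if $x\ne p$, sending $\delta(Z)$ over the entry link of $x$. Define
$$\operatorname{sz}(Z)=(\text{sum of the local loads of }Z)+\sum_{Z'\text{ child of }Z}\frac{\operatorname{sz}(Z')}{\mu_{\operatorname{label}(Z')}}.\tag{6}$$
The size of a plan is the size of its root block.

A mapping $\sigma$ defines a plan whose block $Z_x$ contains the nodes mapped to $x$ or beyond it. Expand (6) for $Z_x$. The local loads at a node $y$ beyond $x$ are divided by the product of the values $\mu$ along the path from $x$ to $y$, excluding $x$. This product is the number of nodes beyond $x$ in the $p$-orbit of $y$. Hence $\operatorname{sz}(Z_x)$ is a sum of at most $D$ averages of loads, and
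$$\operatorname{sz}(Z_p)=\|\ell^\sigma\|_p,\qquad \operatorname{sz}(Z_x)\le D\|\ell^\sigma\|_\infty.\tag{7}$$

### C. Algorithm

For each anchor we keep a counter $\kappa_x$ at every physical node. A plan is turned into a mapping by calling $\mathrm{Spread}(F,p)$. When the plan leaves, its additions to the counters are subtracted.

**Algorithm 1:** $\mathrm{Spread}(Z,x)$, for $x$ in the $p$-orbit of the label of $Z$

1. Add $\operatorname{sz}(Z)$ to $\kappa_x$.
2. Place on $x$ the nodes of $Z$ that lie in no child block.
3. For each child block $Z'$, consider the outer neighbors of $x$ in the $p$-orbit of its label. Choose one, $y$, with the smallest counter, and call $\mathrm{Spread}(Z',y)$.

**Proposition 1 (Spreading).** *Suppose plans anchored at $p$ arrive and leave. Suppose the active plans always have total size at most $A$, and every non-root block has size at most $B$. Then Algorithm 1 keeps their total load on every element at most $A+2hB$. Each resulting mapping has size at most that of its plan.*

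*Proof.* Let $C$ be the outer neighbors of $x$ in one $p$-orbit. Every block counted at a node of $C$ has its parent counted at $x$. By (6), the average counter in $C$ is at most $\kappa_x$ at every moment.

A counter in $C$ increases only when it is smallest in $C$, and then by at most $B$. Since $\kappa_p\le A$, induction on the distance $i$ from $p$ gives $\kappa_x\le A+iB$ at all times. This distance is at most $2h$.

The nodes of a fragment placed at or beyond $x$ form the disjoint union of its blocks sent to $x$. By (3), the loads at $x$ and on its entry link are at most the summed local loads of these blocks. Over all active plans, they are therefore at most $\kappa_x$. Local loads move only within their $p$-orbits, which proves the last claim. ∎

**Proposition 2 (Assignment Unit).** *Let $\alpha=(12h+1)D$. There is a procedure $\mathrm{Unit}(F,p,\Lambda)$ that returns either nothing or a mapping $\sigma$ with $\|\ell^\sigma\|_\infty\le\alpha\Lambda$. If (5) is feasible, it returns a mapping with $\|\ell^\sigma\|_p\le\tau$. If the application is a tree of height at most $h$, its running time is $h^{O(h)}$ times a polynomial in the input length.*

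*Proof.* Exhaustive search gives everything except the running time. For that, see Appendix A. ∎

## IV. Online Placement of General Application Graphs

### A. Hardness Result

Fix an integer $R\ge2$ and use one resource type. A *pattern* is a path with positive integer edge weights. It can serve as a physical graph, with unit node capacities and the weights as link capacities. It can also serve as an application, with unit node demands and the weights as edge demands.

A pattern $P$ *fits* $P'$ if it can be placed on $P'$ with every load below $R$. A family of patterns is *exclusive* if all members have the same number of nodes and no member fits another.

The *join* $P_1\circ\dots\circ P_j$ is formed by multiplying all weights by $R$ and then connecting the paths end to end with edges of weight 1. A demand of at least $R$ cannot cross such an edge with load below $R$. This gives the following fact.

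$(\ast)$ If $P$, with its weights multiplied by $R$, is placed on $P_1\circ\dots\circ P_j$ with all loads below $R$, then it lies within one $P_i$, and $P$ fits $P_i$.

**Proposition 3 (Exclusive Families).** *For each $m\ge6$ there is an exclusive family of $m$ patterns, each with $O(R^6m)$ nodes and weights at most $R^{O(\log^*m)}$. For $m=6$, the patterns have $R^6$ nodes and weights at most $R^6$.*

*Proof.* For $i=1,\dots,6$, let $E_i$ be the path with $R^i$ nodes and all weights $R^{6-i}$. If $j<i$, placing $E_i$ on $E_j$ puts at least $R$ nodes on some server. If $j>i$, an edge of $E_i$ that crosses a link of $E_j$ causes load at least $R$. If no edge crosses a link, one server has load $R^i$. So $E_i$ does not fit $E_j$ for $j\ne i$.

For each $i$, join $R^{6-i}$ copies of $E_i$. By $(\ast)$, these six patterns form the required family.

Now take an exclusive family of $2j$ patterns, indexed as $P_{i,a}$ with $1\le i\le j$ and $a\in\{0,1\}$. For each string $a\in\{0,1\}^j$, form
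$$P_{1,a_1}\circ\dots\circ P_{j,a_j}.$$
If the pattern of $a$ fits that of $a'$, then by $(\ast)$ each $P_{i,a_i}$ fits some $P_{i',a'_{i'}}$. Exclusivity forces $i'=i$ and $a'_i=a_i$. We thus obtain $2^j$ exclusive patterns. The number of nodes grows by a factor $j$, and the largest weight by a factor $R$.

For $m>6$, apply this step recursively with $j=\lceil\log_2m\rceil$, noting that $2j<m$. The recursion has depth $O(\log^*m)$. The total growth factor satisfies $g(m)=j\,g(2j)$. Since $2j^2\le m$ for all but finitely many $m$, induction gives $g(m)=O(m)$. ∎

**Proposition 4 (Adversary).** *Suppose a physical graph contains $m=4R^2$ sites of total node capacity $n$ each, and a core of total node capacity $2Rn$, all disjoint. Suppose that for each site $t$ there is an application of total node demand $n$ such that:*

*(a) one copy can be placed inside site $t$, and $2R$ copies inside the core, with load at most 1;*

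*(b) every placement of it with all loads below $R$ lies entirely in site $t$ or entirely in the core.*

*Then for every randomized online algorithm there is a sequence with offline cost at most 1, and a time at which the algorithm's expected maximum load is at least $R/2$.*

*Proof.* In phase $t=1,\dots,m$, release $2R$ copies of application $t$. Then remove all but one, chosen uniformly at random. The offline solution puts the survivor on site $t$ and the other copies in the core, so its cost is at most 1.

Let $L_t$ be the algorithm's maximum load just after the arrivals of phase $t$. If $\Pr[L_t\ge R]\ge1/2$ for some $t$, then $\mathbb E L_t\ge R/2$.

Otherwise $\Pr[L_t<R]>1/2$ for every $t$. When $L_t<R$, fewer than $R$ copies are on site $t$, and by (b) the others are in the core. The survivor is chosen independently of their placement, so it is in the core with overall probability at least $1/4$. The expected final demand in the core is at least $mn/4=R^2n$. The expected maximum load is therefore at least $R/2$.

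In either case, averaging over the choices of survivors gives a fixed sequence. ∎

**Proposition 5 (Lower Bound).** *For all sufficiently large $N$, every randomized online algorithm has competitive ratio at least*

*(i) $\min\{N,W^{1/\log^*N}\}^{\Omega(1)}$ on some physical line, for any $W\ge N$;*

*(ii) $N^{\Omega(1/\log^*N)}$ on some physical graph with $W=1$.*

*In both cases all servers are identical, and the applications are linear, with unit node demands and no pins.*

*Proof.* Take $m=4R^2$ exclusive patterns $P_1,\dots,P_m$, each with $n=O(R^8)$ nodes. Let $C$ be a path with $2Rn$ nodes whose weights all equal the largest weight in the family. Use the physical line $P_1\circ\dots\circ P_m\circ C$, with core $C$. Application $t$ is $P_t$ with its weights multiplied by $R$.

Condition (a) holds by laying copies along disjoint segments. Condition (b) follows from $(\ast)$. The ratio is therefore at least $R/2$, on a line with $O(R^{10})$ nodes and capacities at most $R^{O(\log^*R)}$. For (i), take $R=\lfloor\min\{N,W^{1/\log^*N}\}^{\varepsilon}\rfloor$ with a small constant $\varepsilon>0$.

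For (ii), replace each link of capacity $c$ by $c$ two-hop paths through new routers, with unit link capacities. Splitting traffic evenly preserves (a). Some link of the bundle carries at least a $1/c$ fraction of the crossing traffic, which preserves (b). The graph has $R^{O(\log^*R)}$ nodes, so we may take $R=\lfloor N^{\varepsilon/\log^*N}\rfloor$.

In both cases, append a path of routers to reach exactly $N$ nodes. ∎

The offline placements in (i) preserve order. The bound therefore also applies in the cycle-free model of [1].

### B. When the Physical Graph Is a Tree with Few Orbits

#### 1) Algorithm Design

We first separate the traffic that the pins make unavoidable. For a non-root physical node $x$, consider the sets of application nodes whose pinned members are exactly those pinned in $\mathcal Y_x$. Let $H_x$ be an inclusion-minimal minimizer of $\delta$ among these sets. It is found by a minimum cut computation. For the root, let $H_x=\mathcal V$.

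The *base load* of an application consists of the demands of its pinned nodes, and traffic $\delta(H_x)$ on the uplink of each $x$. It is a lower bound, element by element, on the load of any placement.

**Proposition 6 (Homes).** *Each application node $v$ has a physical node, its home, such that $v\in H_x$ exactly when the home lies in $\mathcal Y_x$. Let $F_p$ be the set of unpinned nodes with home $p$. Restricting any placement $\pi$ to the fragments $(F_p,p)$ gives total load at most $4h+2$ times that of $\pi$ on each element.*

*Proof.* Let $y$ be a child of a non-root node $x$. The sets $H_x\cup H_y$ and $H_x\cap H_y$ are admissible for $x$ and $y$, respectively. By (1) and minimality, $H_y\subseteq H_x$. If $x$ and $y$ are siblings, then $H_x\setminus H_y$ and $H_y\setminus H_x$ are admissible for them. By (2) and minimality, $H_x\cap H_y=\emptyset$. So $\{x:v\in H_x\}$ is a path from the root, and its last node is the home of $v$.

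Node loads do not increase under restriction. For the uplink of $x$, put $S=\pi^{-1}(\mathcal Y_x)$ and $X=S\triangle H_x$. The set $X$ contains no pinned node, and $\delta(X)\le2\delta(S)$ by (3). The fragments put traffic
$$\sum_p\delta(X\cap F_p)=\delta(X)+2I$$
on this link, where $I$ is the weight of the edges inside $X$ whose ends have different homes.

For each non-root $a$, the set $H_a\setminus X$ is admissible for $a$. Thus $\delta(H_a)\le\delta(H_a\setminus X)$, which is equivalent to
$$b(H_a\cap X,\ \mathcal V\setminus H_a)\le b(H_a\cap X,\ H_a\setminus X).$$
Sum over $a$. Every edge counted in $I$ appears on the left. Only edges leaving $X$ appear on the right, each at most $h$ times. Hence $I\le h\delta(X)$, and the traffic is at most $(4h+2)\delta(S)$. ∎

The algorithm takes a reference cost $\hat J$ and uses the thresholds
$$\Lambda_j=(4h+2)(D+1)^{h-j}\hat J,\qquad j=0,\dots,h.$$
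Each fragment places some of its nodes below its anchor and passes the rest to the anchor's parent.

**Algorithm 2:** Placement of an arriving application, given $\hat J$

1. Place the pinned nodes and form the fragments $(F_p,p)$.
2. For $j=h,\dots,0$, and each nonempty fragment $(F,q)$ with $q$ at depth $j$:
   - Let $\sigma=\mathrm{Unit}(F,q,\Lambda_j)$, and *charge* $\|\ell^\sigma\|_q$ to $q$.
   - Let $U_0=\{v\in F:\sigma(v)\notin\mathcal Y_q\}$. Choose $U$ minimizing $\delta(U)$ subject to $U_0\subseteq U\subseteq F$. At the root, choose $U=\emptyset$.
   - *Commit* $(F\setminus U,q)$ by giving the plan of $\sigma|_{F\setminus U}$ to Algorithm 1, with the counters of anchor $q$.
   - If $U\neq\emptyset$, create the fragment $(U,\operatorname{parent}(q))$.
3. Undo these steps and return FAIL if Unit returned nothing. Do the same if the active applications, including this one, have total base load above $\hat J$ on some element, or total charge above $D\Lambda_j$ at some node of depth $j$.

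The choice of $U$ has three consequences:
$$\delta(U)/c_q\le\delta(U_0)/c_q\le\|\ell^\sigma\|_q\quad(q\text{ not the root}),\tag{8}$$
$$\delta(Z\cap U)\le\delta(Z)\quad\text{for all }Z\subseteq F,\tag{9}$$
$$\delta(Z\setminus U)\le\delta(Z)\quad\text{for all }Z\subseteq F\setminus U_0.\tag{10}$$
Inequality (8) holds because $\delta(U_0)/c_q$ is the load of $\sigma$ on the uplink of $q$. Inequality (9) follows from (1), since $Z\cup U$ is a candidate for $U$. Inequality (10) follows from (2), since $U\setminus Z$ is a candidate.

**Proposition 7.** *If $\hat J\ge J^*$, Algorithm 2 never fails.*

*Proof.* Consider the active applications, including the new one. They have a joint placement of load at most $\hat J$, so their total base load is at most $\hat J$.

For each of these applications, take the fragments that remain just before depth $j$ is processed. Call the whole collection $\mathcal F_j$. We show by downward induction that $\mathcal F_j$ has *reference mappings* with total load at most $\Lambda_j$ on every element. For $j=h$, this is Proposition 6.

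Assume the claim for $j$, and let $q$ have depth $j$. The reference mapping of each fragment anchored at $q$ is feasible for (5). Unit therefore returns a mapping of no greater size. By linearity and (4), the total charge to $q$ is at most $D\Lambda_j$. So no failure occurs at depth $j$.

If $j>0$, restrict the reference mapping of each such fragment to $U$, and move its anchor to the parent of $q$. Node loads do not increase. Fix a link, and let $Z$ be the set it separated from $q$ under the reference mapping.

- If the link is not the uplink of $q$, it now separates $Z\cap U$ from the anchor. By (9), its load does not increase.
- The uplink of $q$ now separates $U\setminus Z$ from the anchor. By (2), its load increases by at most $\delta(U)/c_q$.

By (8), these increases sum to at most $D\Lambda_j$. Each link is the uplink of only one node, so the new total load is at most $(D+1)\Lambda_j=\Lambda_{j-1}$. ∎

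**Proposition 8.** *For any $\hat J$, the active applications placed by Algorithm 2 have total load at most $\beta\hat J$ on every element, where $\beta=D^{O(h)}$.*

*Proof.* A committed mapping uses only elements inside $\mathcal Y_q$. By (10), its load vector is at most $\ell^\sigma$. By (7) and the failure test, Proposition 1 applies at anchor $q$ with $A=D\Lambda_0$ and $B=D\alpha\Lambda_0$. Algorithm 1 keeps these fragments inside $\mathcal Y_q$, because $\mathcal Y_q$ is a union of $q$-orbits. Each element therefore receives load from at most $h+1$ anchors.

Let $\pi$ be the final placement of an application. Follow an unpinned node from its home up to the anchor where it is committed, and then to its final position. Count its crossings of the uplink of $x$ modulo two. This shows that $\pi^{-1}(\mathcal Y_x)$ is the symmetric difference of $H_x$, the sets $U$ formed at $x$, and the sets that this link separates from their anchors in the committed fragments.

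By (3), the traffic on the link is at most the sum of the cut values of these sets. Summing over applications and using (8), its load is at most
$$\hat J+D\Lambda_0+(h+1)(1+2h\alpha)D\Lambda_0=D^{O(h)}\hat J.$$
The same bound covers node loads, which come only from pinned nodes and committed fragments. ∎

#### 2) Competitive Ratio

**Proposition 9 (Competitive Ratio on Trees).** *On a physical tree of height at most $h$ with $T$ orbits of nodes, there is a deterministic $(hT)^{O(h)}$-competitive algorithm for arbitrary application graphs.*

*Proof.* An application that has a zero-load placement, necessarily on a single node, is placed that way and ignored. For the first other application, set $\hat J$ to its smallest positive demand divided by the largest finite capacity. Then $0<\hat J\le J^*$.

On each failure, double $\hat J$ and restart Algorithm 2 from the current application, with empty counters. Earlier applications stay in place and are ignored by the new run.

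Proposition 7 applies to each run, because its active applications are a subset of all active applications. So the last value of $\hat J$ is below $2J^*$. Summing Proposition 8 over the runs gives load below $4\beta J^*$. ∎

### C. When the Physical Graph Is Arbitrary

#### 1) Algorithm Design

We replace the network by a shallow tree and then make that tree symmetric. The first step is a weighted form of the expander hierarchy of Goranci et al. [15]. The *volume* of a graph is the sum of its weighted degrees.

**Proposition 10 (Shallow Trees).** *Let $G$ be a connected graph with at least two nodes, edge weights at least 1, and volume at most $M$. For $h\ge1$, one can construct in polynomial time a rooted tree of height at most $h$ with the following properties.*

*(a) Its leaves are the nodes of $G$, all at the same depth.*

*(b) The edge above a node $x$ has weight $\delta_G(\text{leaves below }x)\in[1,M]$.*

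*(c) Every set $S$ of leaves can be separated from the other leaves by removing tree edges of total weight at most $Q\,\delta_G(S)$, where $Q=M^{1/h}\,(O(\log^2M))^h$.*

*Proof.* See Appendix B. ∎

For sufficiently large $N$, set
$$h=\lfloor\tfrac13\log^*N\rfloor,\qquad M=N^2W.$$
Let $\mathcal Y'$ be the tree obtained from $\mathcal Y$ by Proposition 10. Its leaves keep their node capacities, and its internal nodes are routers. Add one resource type, with capacity $\infty$ at leaves and 0 elsewhere, and give every application node demand 1 of this type. Every placement of finite load now maps application nodes to leaves.

**Proposition 11 (Symmetrization).** *One can construct in polynomial time a tree $\mathcal Y''$ of height at most $h$, with at most $\log_2N$ orbits of nodes, that contains $\mathcal Y'$ with no smaller capacities. There is also a map $\phi:\mathcal Y''\to\mathcal Y'$ that fixes $\mathcal Y'$. Composing placements with $\phi$ increases their maximum total load by a factor of at most $2^{h+1}M^{2/h}$.*

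*Proof.* Let $\xi=\lceil M^{1/h}\rceil$ and $\theta=\lceil N^{1/h^2}\rceil$. Round every finite positive capacity up to a power of $\xi$. This leaves at most $h+1$ such values.

Process the nodes from the leaves upward. At each node, group the child subtrees, including their uplinks, into isomorphism classes. Add copies to each class until its cardinality is a power of $\theta$. The result is $\mathcal Y''$.

To define $\phi$, assign each member of a class to an original member. Assign each original to itself, and at most $\theta$ members to any original. Map each member isomorphically onto its assigned original, and continue recursively there. The map preserves adjacency and rounded capacities, and every element has at most $\theta^h$ preimages. Thus $\mathcal Y''$ has polynomial size, and loads grow by at most $\xi\theta^h\le2^{h+1}M^{2/h}$.

Let $t_i$ count the isomorphism types of subtrees of height $i$, including their uplinks. An original node has at most $N\le\theta^{h^2}$ children. Each type therefore has one of $h^2+2$ multiplicities among the children of a node. Hence
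$$t_0\le(h+2)^{K+1},\qquad t_{i+1}\le(h+1)(h^2+2)^{t_i}.$$
Put $u_0=(h+2)^{K+1}$ and $u_{i+1}=2^{2^{u_i}}$. Since $u^{u+1}\le2^{2^u}$ for $u\ge9$, induction gives $t_i\le u_i$.

Two nodes are in the same orbit if their paths from the root have the same sequence of types. So $T\le(h+1)u_h^h\le u_{h+1}$, and
$$\log^*T\le2(h+1)+\log^*u_0=2h+o(h)\le\log^*N-2.$$
It follows that $T\le\log_2N$. ∎

We use two published facts about undirected graphs with $N$ nodes.

- If the demand across every cut is at most $\lambda$ times its capacity, then the demands can be routed fractionally with load $O(\lambda\log N)$ [16], [17].
- One can fix, in polynomial time, a unit flow for each pair of nodes so that any demands routed along these flows have maximum load within $O(\log N)$ of optimal [6].

The final algorithm runs Proposition 9 on $\mathcal Y''$, applies $\phi$, and routes each application edge in $\mathcal Y$ along the fixed flow between its endpoints.

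#### 2) Complexity and Competitive Ratio

**Theorem 1.** *Fix $K$, and consider the model of Section II, with proportional loads, splittable traffic, unknown lifetimes, and no migration. For sufficiently large $N$ and any $W\ge1$, let*
$$\Gamma=\min\{N,\,(NW)^{1/\log^*N}\}.$$
*There is a deterministic $\Gamma^{O(1)}$-competitive algorithm on every physical graph. On some physical graph, every randomized algorithm has ratio $\Gamma^{\Omega(1)}$.*

*The ratio $(NW)^{O(1/\log^*N)}$ is achievable in deterministic polynomial time if, in each application, the number of nodes and the ratio of the largest to the smallest edge demand are at most $(NW)^{O(1)}$.*

*Proof. Lower bound.* If $W\ge N$, then $\Gamma\le\min\{N,W^{1/\log^*N}\}^2$, and Proposition 5(i) applies. Otherwise $\Gamma\le N^{2/\log^*N}$, and Proposition 5(ii) applies.

*Upper bound.* Each link of $\mathcal Y'$ represents a cut of $\mathcal Y$ with the same capacity. The optimum on $\mathcal Y'$, and hence on $\mathcal Y''$, is therefore at most $J^*$. Propositions 9 and 11 keep the load on $\mathcal Y'$ at most
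$$J'=(h\log N)^{O(h)}M^{2/h}J^*.$$
By Proposition 10(c), the active demand across any cut of $\mathcal Y$ is at most $QJ'$ times its capacity. The two routing facts give load $O(QJ'\log^2N)$ at every time.

The ratio is thus $M^{3/h}(\log M)^{O(h)}$. Since $h\le\log^*M$, this is $(NW)^{O(1/\log^*N)}$. When $\Gamma=N$, use the remark in Section II-B instead.

*Running time.* Only Unit requires more than polynomial time. To avoid this, replace each application with at least two nodes by its own tree from Proposition 10. Scale its smallest edge demand to 1 during the construction, and scale back afterwards. The new internal nodes are unpinned and have no demand of any type. By assumption, the factor in Proposition 10(c) is $Q'=(NW)^{O(1/h)}$.

Any placement of this tree on $\mathcal Y''$ gives a placement of the original application with no larger loads. Indeed, suppose a link separates the ends of an original edge $uv$. It is then crossed by an edge on the tree path from $u$ to $v$, and the weight of that edge includes the demand of $uv$.

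Conversely, take a placement of the original application. Pin all leaves of its tree accordingly, and send the internal nodes to their homes, using Proposition 6. Every link then carries the minimum tree cut separating the corresponding sets of leaves. By Proposition 10(c), this is at most $Q'$ times its original traffic.

The replacement therefore loses a factor of at most $Q'$. The applications are now trees of height at most $h$, and $h^{O(h)}\le N^{O(1)}$. Proposition 2 gives polynomial time. ∎

## V. Discussion

**Is Splitting Needed?** On physical trees the question does not arise. On general graphs, the sub-polynomial bound fails without splitting. One thick link and a bundle of thin links become incompatible with each other, so a constant number of capacity scales produces many kinds of site.

**Proposition 12 (Single Paths).** *Suppose both the algorithm and the offline solution must route each application edge on one path. With $K=1$ and $W=N$, every randomized algorithm has ratio $\Omega(N^{1/10})$ on some physical graph of treewidth two.*

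*Proof.* See Appendix C. ∎

**Is Load Information Needed?** Suppose a bound $\hat J\ge J^*$ is known. Then only Algorithm 1 needs information about other applications. Replace it by applying an independent, uniformly random automorphism fixing $q$ to each fragment committed at $q$.

A fragment's expected load on an element is now at most its size, and its load is always at most $\alpha\Lambda_0$. The Chernoff bound replaces Proposition 1 with a loss of $O(\log N)$. So at any fixed time, the expected maximum load is $(NW)^{O(1/\log^*N)}\hat J$, without any exchange of load information. Proposition 4 also concerns a fixed time and a known bound on the optimum, so the lower bounds apply to this weaker guarantee too.

**Practical Implications:** The function $\log^*N$ grows so slowly that the general upper bound is only of asymptotic interest. For design purposes, the useful contrast is between Propositions 5 and 9. An irregular interconnect rules out poly-logarithmic ratios even with identical servers. A tree with a bounded number of orbits has a constant ratio at any scale.

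**Tightness of Competitive Ratio:** Our bounds match up to the constant in the exponent, which we have not optimized. The hard applications have $R^{O(1)}$ nodes, so the lower bound leaves room for better ratios when applications are small.

## VI. Conclusions

With proportional costs, polynomially bounded capacities, and splittable traffic, placing applications of unknown lifetime has competitive ratio $N^{\Theta(1/\log^*N)}$. The logarithmic guarantee for permanent linear applications therefore does not survive unannounced departures, although every fixed power of $N$ can still be beaten. Both facts come from the number of kinds of subnetwork that a limited range of capacities can distinguish. The constant in the exponent and the dependence on application size remain open.

## Appendix A: Proof of Proposition 2

Let the application be a tree with $V$ nodes and height at most $h$, so that $F$ induces a forest of height at most $h$. Put $B=D\Lambda$.

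Given $\sigma$, refine its plan by replacing each non-root block $Z_x$ with its connected components. Call this the *component plan*. Distinct components of $Z_x$ are non-adjacent, so their cut values add up to $\delta(Z_x)$. Their sizes therefore add up to $\operatorname{sz}(Z_x)$. By (7), an optimal solution of (5) has a component plan of size $\tau\le B$, with all blocks of size at most $B$.

The size of a block labeled $x$ is a sum of nonnegative terms of two kinds.

- Each node $v$ of the block contributes a term for its demands and its edges leaving $F$. Given $v$, this term depends only on $x$ and $\sigma(v)$.
- Each forest edge $uv$ with an end in the block contributes a term. Given the edge, this term depends only on $x$, $\sigma(u)$, and $\sigma(v)$.

We use dynamic programming up each tree of the forest. A table entry at $u$ specifies $\sigma(u)$ and one coordinate for each of the at most $2h$ non-root blocks containing $u$. A coordinate is an upper bound on the terms collected for that block. The entry stores the least possible sum of terms collected for the root block. There are three operations.

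1. Start a table at $u$ with its node terms.
2. Extend the finished table of a child $v$ across $uv$, trying every $\sigma(u)$ and adding the edge terms. The two nodes share exactly the blocks labeled on the common part of the paths from $p$ to $\sigma(u)$ and to $\sigma(v)$. The other blocks of $v$ are complete, and their coordinates are dropped after the test below.
3. Merge two tables at $u$ by adding entries with the same $\sigma(u)$.

There are at most $3V$ operations. Merge in a balanced binary order, so that each term passes through at most $t=O(h\log(2V))$ of them. After each operation, round every coordinate up to the grid
$$\frac{B}{3V}\left(1+\frac1t\right)^i,\qquad i=0,1,\dots,$$
and discard entries with a coordinate above $6B$.

Rounding sends $z$ to at most $(1+1/t)(z+B/(3V))$. The coordinates of an optimal solution thus never exceed $e(B+B)<6B$, so its entries survive. If (5) is feasible, we obtain a plan of size at most $\tau$ whose non-root blocks have size at most $6B$.

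If no plan of size at most $B$ is found, return nothing. Otherwise run Algorithm 1 on the best plan, with fresh counters. By Proposition 1, the size does not increase, and every load is at most $B+12hB=\alpha\Lambda$.

The grid has $O(h\log^2(2V))$ relevant values. Each table therefore has $|\mathcal N|\,(O(h\log^2(2V)))^{2h}$ entries. Since $(\ln z)^h\le h!\,z$ for $z\ge1$, the running time is $h^{O(h)}$ times a polynomial. ∎

## Appendix B: Proof of Proposition 10

The construction follows the boundary-linked decompositions of [15]. Let $\xi=\lceil M^{1/h}\rceil$ and $\eta=1/\lceil\log_2M\rceil$. Starting from $G_0=G$, we partition $G_i$ into clusters and contract them, dropping loops, to obtain $G_{i+1}$.

**One round.** Begin with a single cluster. For a subset $S$ of a current cluster $C$, define
$$\nu(S)=\operatorname{vol}(S)+\xi\,b(S,\,V(G_i)\setminus C),$$
where $\operatorname{vol}(S)$ is the sum of the weighted degrees in $G_i$. Run on $C$ the $O(\log|C|)$-approximation for sparsest cut with node weights $\nu$ [18]. Let the sides of the returned cut have weights $x\le y$, and let $z$ be $\xi$ times the weight of the edges between them. Split $C$ if $z\le\eta x/8$. Repeat until no cluster splits.

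A split creates clusters of weights $x+z\le\frac34(x+y)$ and $y+z\le x+y$, and leaves the other weights unchanged. Since $(3/4)^\eta\le1-\eta/4$,
$$(x+z)^{1+\eta}+(y+z)^{1+\eta}\le(x+y)^\eta\left(x+y+2z-\frac{\eta x}{4}\right)\le(x+y)^{1+\eta}.$$
Thus $\sum_C\nu(C)^{1+\eta}$ never increases. All cluster weights are at least 1, so at the end
$$\operatorname{vol}(G_i)+\xi\operatorname{vol}(G_{i+1})=\sum_C\nu(C)\le\operatorname{vol}(G_i)^{1+\eta}\le2\operatorname{vol}(G_i).$$
Each round reduces the volume by a factor of at least $\xi$. After at most $h$ rounds it is at most 1, so a single node remains.

The stopping rule gives some $\gamma=O(\log^2M)$, with $\gamma\ge2$, such that every subset $S$ of a final cluster $C$ satisfies
$$\min\{\nu(S),\nu(C\setminus S)\}\le\gamma\xi\,b(S,C\setminus S).\tag{11}$$

**The tree.** Join each node of $G_i$ to its cluster in $G_{i+1}$, by an edge whose weight is its degree in $G_i$. This gives (a) and (b).

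For (c), let $S_0=S$. The set $S_i$ divides each cluster of $G_i$ into two sides, one of which may be empty. Let $P_i$ be the union of the sides of smaller weight $\nu$. Then $S_{i+1}=S_i\triangle P_i$ is a union of clusters, and we regard it as a set of nodes of $G_{i+1}$.

Let $w$ be the weight of the edges cut by $S_i$ inside clusters. Summing (11) shows that $\operatorname{vol}(P_i)\le\gamma\xi w$, and that the inter-cluster edges touching $P_i$ weigh at most $\gamma w$. Therefore
$$\delta(S_{i+1})\le\delta(S_i)-w+\gamma w\le\gamma\,\delta(S_i).$$

Remove the tree edges above the nodes of every $P_i$. Each remaining edge joins a node of $S_i$ to a node of $S_{i+1}$, or joins two nodes outside these sets. So $S$ is separated from the other leaves. The removed weight is
$$\sum_i\operatorname{vol}(P_i)\le\sum_{i<h}\gamma^{i+1}\xi\,\delta(S)\le2\gamma^h\xi\,\delta(S).\qquad∎$$

## Appendix C: Proof of Proposition 12

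Take three of the six base patterns in Proposition 3 and multiply their weights by $R^4$. Call them *markers*. We also use two kinds of *connector*.

- A *thick* connector is one edge of weight $R^2$.
- A *wide* connector consists of $R^2$ internally disjoint two-edge paths of weight $R$. Their middle nodes have no capacity or demand.

A thick application connector that crosses a wide physical connector causes load at least $R$, because it must use one path. A wide application connector that crosses a thick physical connector causes load at least $R^3/R^2=R$.

Let $m=4R^2$. For $t=1,\dots,m$, form a graph $G_t$ with unit nodes at positions $0,\dots,m+1$. Connect consecutive positions alternately by thick and wide connectors. Attach the three markers at positions $0$, $t$, and $m+1$, respectively, identifying one end of each marker with the node there. All nodes of a marker count as being at that position. Each $G_t$ has $n=3R^6+m-1$ unit nodes.

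The physical graph has sites $G_1,\dots,G_m$ and one core node of capacity $2Rn$. A unit link joins the core to the position-0 node of each site. Application $t$ is $G_t$. Condition (a) of Proposition 4 is immediate.

For (b), consider a placement of $G_t$ with all loads below $R$. Every edge demand is at least $R$, so the placement lies in the core or in a single site $G_{t'}$. In the second case, no marker edge can use a connector link. Each marker therefore lies on a single node or within one physical marker. A single node would be overloaded, so by exclusivity each marker lies on its own counterpart.

Thus application positions $0$, $t$, and $m+1$ map to physical positions $0$, $t'$, and $m+1$. Consecutive application positions map to positions at distance at most one. Otherwise their connector would cross physical connectors of both kinds. Hence $t'\le t$ and $m+1-t'\le m+1-t$, which gives $t'=t$.

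Proposition 4 now gives ratio at least $R/2$. The graph has treewidth two, $O(R^8)$ nodes, and capacities $O(R^{10})$. Take $R=\Theta(N^{1/10})$ and pad with routers. ∎
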